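\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{asm}{Assumption}
\newtheorem{alg}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ts}{\theta_\star}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{How Fast Can an Online Learner Forget?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner that honors the right to be forgotten by erasing every trace of a record after $s$ rounds has linear regret. We determine how fast a learner can forget and still learn. Suppose that its entire internal state must be $(\eps_k,\delta_k)$-indistinguishable under a change of any one record of age $k$. We prove that sublinear regret is possible if and only if $\sum_k\min\{1,k\eps_k^2+\delta_k\}=\infty$. If the series diverges, every bounded convex Lipschitz problem is learnable on arbitrary fixed streams. If it converges, even a Gaussian mean is not. For well-conditioned linear regression in dimension $d$, with R\'enyi leakage $\rho_k$ at age $k$, we find the minimax regret up to constants for every curve $\rho$. It is $\sum_{t\le T}d/(d+N(t))$, where $N(t)=\sum_{k\le t}\min\{1,k\rho_k/d\}$. The lower bounds come from a Hardy inequality for the Fisher information of the state, which also gives an exact leading constant on the critical curve.
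\end{abstract}

\section{Introduction}

The right to be forgotten obliges a service to let go of old data, while the service itself would like to keep improving. Li, Wang and Cheng \cite{LWC} modeled this conflict as the \emph{online forgetting process}. Under their First In First Delete (FIFD) rule, a regression learner may use only its last $s$ records. Its accuracy stops improving and its regret is linear. They asked how much must be retained for good performance, discussed when forgetting destroys online learnability, and left lower bounds open.

Counting stored records does not settle these questions. Immorlica et al.\ \cite{ILMS} showed that a learner can carry old information forward through its choice of which recent records to keep. Forgetting should therefore be measured by what the learner's state reveals. If the state reveals nothing beyond a fixed window, the learner has bounded recall, and linear regret is unavoidable \cite{SV}; see also \cite{FH}. If it may reveal a fixed small amount about each record forever, pan-private algorithms learn well \cite{DNPRY,CSSV}, but their guarantee for a record does not improve as the record ages.

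Between these extremes, the trace of a record fades along a \emph{forgetting curve}. Feldman et al.\ \cite{FMTT} proved that noisy gradient descent has R\'enyi leakage of order $1/k$ at age $k$, and Jagielski et al.\ \cite{Jag} measured such curves in trained networks. Hu, Sch\"olkopf and Sanyal \cite{HSS} used the same effect for online unlearning. Their regret bounds grow at least quadratically in the number of deletions, so they are uninformative when every record expires. These works study particular algorithms. Work on privacy expiration \cite{AHPST} concerns the opposite requirement, in which old records lose protection. We ask which forgetting curves are compatible with learning by \emph{any} algorithm, and what each curve costs.

\medskip\noindent\textbf{Our Contribution.} Theorem \ref{thm:threshold} characterizes online learnability. A curve $(\eps_k,\delta_k)$ permits sublinear regret exactly when
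\begin{equation}\label{eq:Gamma}
\Gamma:=\sum_{k\ge1}\min\{1,\;k\eps_k^2+\delta_k\}=\infty .
\end{equation}
For example, with $\delta_k=0$, a learner can forget at the rate $\eps_k\asymp1/(k\sqrt{\log k})$ but not at the rate $\eps_k\asymp1/(k\log k)$. The faster curve still allows an accurate prediction at any one late round that is fixed in advance. We call this the \emph{deadline phenomenon}. It shows that the threshold cannot be obtained by applying, round by round, lower bounds for estimation with record-dependent privacy, such as \cite{CMC}.

Theorem \ref{thm:rate} gives the minimax regret of well-conditioned linear regression for every R\'enyi forgetting curve, dimension and horizon, with no logarithmic gap. A record of age $k$ is worth $\min\{1,k\rho_k/d\}$ samples. In particular, forgetting at the rate $\rho_k=d/k$ costs only a constant factor. Theorem \ref{thm:constant} finds the exact asymptotic regret, $T/(4c\log T)$, for binary responses on the critical curve $\rho_k=c/k^2$. To our knowledge, neither the threshold nor these rates were known.

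\medskip\noindent\textbf{Notation.} We write $\norm{\cdot}$ for the Euclidean or Hilbert norm, $\Pi$ for projection onto the parameter set $\Theta$, and $D_\alpha$ for R\'enyi divergence. The relation $\asymp$ means equality up to constant factors. Logarithms are natural unless a base is shown.

\section{Gradual Forgetting Problem}

In round $t$ a record $z_t=(x_t,y_t)$ arrives, with
\[
y_t=\ip{x_t}{\ts}+\zeta_t ,
\]
where the records are i.i.d., $x_t\in\R^d$, and $\zeta_t$ is centered noise. A \emph{learner} keeps a state $M_t$ in an arbitrary standard Borel space. It predicts and updates by
\[
\hat y_t=\mathcal A_t(M_{t-1},x_t),\qquad M_t=\mathcal U_t(M_{t-1},z_t,\xi_t).
\]
Here $M_0$ and the seeds $\xi_t$ are independent of each other and of the data. Everything carried between rounds, including any reused randomness, is part of the state. As in \cite{LWC}, the regret is
\[
R_T=\sum_{t=1}^T(\hat y_t-\ip{x_t}{\ts})^2 .
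\]
After round $t$, the record $z_i$ has \emph{age} $k=t-i+1$.

\begin{defn}[Forgetting curves]\label{def:forget}
Let $\eps_k,\rho_k\in[0,\infty]$ and $\delta_k\in[0,1]$ be nonincreasing in $k$. Let $M_t,M_t'$ be the states after round $t$ on two fixed streams that differ only in the record of age $k$. The learner is \emph{$(\eps,\delta)$-forgetting} if, for all $k\le t$, all such streams and all events $E$,
\[
\Pr(M_t\in E)\le e^{\eps_k}\Pr(M'_t\in E)+\delta_k .
\]
It is \emph{$\rho$-forgetting} if instead $D_\alpha(M_t\,\|\,M'_t)\le\alpha\rho_k$ for all $\alpha>1$. An infinite value of $\eps_k$ or $\rho_k$ imposes no constraint at age $k$.
\end{defn}

These are age-dependent versions of approximate \cite{DR} and zero-concentrated \cite{BS} differential privacy. A FIFD learner is $\rho$-forgetting with $\rho_k=\infty$ for $k\le s$ and $\rho_k=0$ for $k>s$.

We also consider general \emph{convex problems}. The learner plays a point $\theta_t=\mathcal A_t(M_{t-1})$ in a compact convex set $\Theta\subset\R^d$ of diameter $D$, and pays $\ell(\theta_t;z_t)$. The loss is convex in $\theta$ and has a measurable subgradient $g(\theta;z)$ of norm at most $G$. The stream is arbitrary but fixed in advance.

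\medskip\noindent\textbf{Remark.} By post-processing, the bound on $M_t$ also holds for $M_t$ together with all later states and predictions. It does not cover predictions already published, which no learner can withdraw. Online unlearning \cite{HSS} uses the same convention.

\section{Tree Descent}

This section proves the threshold \eqref{eq:Gamma}. We give an algorithm for the divergent case and then explain the obstruction in the convergent case.

\subsection{Tree-Descent Algorithm}

Assume $\Gamma=\infty$. If $\sum_k\min\{1,k\eps_k^2\}=\infty$, put $r_k=\min\{\eps_k,1/k\}$ and call this the \emph{noise case}. Otherwise $\sum_k\delta_k=\infty$. Then put $r_k=\min\{\delta_k,1/k\}$ and call this the \emph{sampling case}. For $j\ge0$ define
\[
q_j=r_{2^{j+1}}-r_{2^{j+2}},\qquad a_j=2^jq_j\in[0,1/2].
\]
A \emph{level-$j$ accumulator} reads $2^j$ vectors of norm at most $G$. It returns an unbiased estimate $\hat g$ of their average, with $\E\norm{\hat g}^2\le G^2/w_j$, as follows.
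\begin{itemize}
\item In the noise case it starts from independent Laplace coordinates of scale $2\sqrt d\,G/q_j$, adds each vector on arrival, and finally divides by $2^j$. The second moment is at most $G^2+8d^2G^2/a_j^2$, so we take $w_j=a_j^2/(9d^2)$.
\item In the sampling case, with probability $a_j$ it selects one uniformly random position, stores only that vector, and returns it divided by $a_j$. Otherwise it returns $0$. We take $w_j=a_j$.
\end{itemize}
If $a_j=0$, the accumulator reads nothing and returns $0$, and $w_j=0$. Put $W_j=4+\sum_{l<j}w_l$.

\begin{alg}[\texttt{Tree-Descent}]
For $J=0,1,\dots$, call $\textsc{Play}(\{2^J,\dots,2^{J+1}-1\},\theta_0)$, where $\theta_0\in\Theta$ is fixed. During this epoch use
\[
\gamma=\frac{GW_J^{3/2}}{D},\qquad c_j=\frac{\gamma}{W_j^2},\qquad \beta_j=\frac{4w_j}{W_{j+1}},\qquad \eta_j=\frac{\beta_j}{2c_j}.
\]
The procedure $\textsc{Play}(I,\theta)$ erases its local variables when it returns. It runs as follows.
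\begin{enumerate}
\item If $|I|=1$, play $\theta$ and return. Otherwise split $I$ into consecutive halves $I_1,I_2$, each of length $2^j$.
\item Run $\textsc{Play}(I_1,\theta)$. Meanwhile feed $g(\theta;z_t)$, $t\in I_1$, to a level-$j$ accumulator, and obtain $\hat g$.
\item Run $\textsc{Play}(I_2,\Pi(\theta-\eta_j\hat g))$.
\end{enumerate}
\end{alg}

Each call takes gradients at its own starting point $\theta$, whatever points are played inside it. Information therefore never flows from a short-lived call into a long-lived one.

\subsection{Forgetting Guarantee for Tree-Descent}

\begin{lem}\label{lem:treeforget}
If $\Gamma=\infty$, then \texttt{Tree-Descent} is $(\eps,\delta)$-forgetting and $W_j\to\infty$.
\end{lem}

A record of age $k$ survives only at levels with $2^{j+1}>k$, and the budgets $q_j$ of those levels sum to at most $r_k$. The proof is in Appendix \ref{app:tree}.

\subsection{Tree-Descent Regret and the Learnability Threshold}

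\begin{thm}[Learnability threshold]\label{thm:threshold}
Let $(\eps,\delta)$ be any forgetting curve.
\begin{enumerate}
\item[(a)] If $\Gamma=\infty$, then for every convex problem, every stream, every $u\in\Theta$ and every $T$, \texttt{Tree-Descent} satisfies
\[
\E\sum_{t=1}^T\bigl[\ell(\theta_t;z_t)-\ell(u;z_t)\bigr]\le\frac{7GDT}{\sqrt{W_{\lfloor\log_2T\rfloor}}}=o(T).
\]
\item[(b)] If $\Gamma<\infty$, there is $\mu\in(0,1]$, depending only on the curve, with the following property. In the model $d=1$, $x_t\equiv1$, $\zeta_t\sim\mathcal N(0,1)$, every $(\eps,\delta)$-forgetting learner satisfies, for every $T$,
\[
\max_{\ts\in\{0,\mu\}}\E R_T\ge \mu^2T/16 .
\]
\end{enumerate}
\end{thm}

Part (a) is an induction over the tree, in which the first half of each interval is compared with a point between $\theta$ and $u$ (Appendix \ref{app:tree}). This moving comparator adapts the last-iterate analysis of Zamani and Glineur \cite{ZG}. Dyadic intervals and accumulators initialized with noise come from \cite{DNPR,CSS,DNPRY}. Part (b) splits each score into a part controlled in $L^2$ by $\eps$ and a part controlled in $L^1$ by $\delta$, and applies Lemma \ref{lem:hardy} below (Appendix \ref{app:converse}).

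\medskip\noindent\textbf{Remarks.} The two parts give an equivalence within the model of part (b), with $\ts\in[0,1]$. Apply (a) to $\ell(\theta;y)=|\theta-y|$ on $\Theta=[0,1]$. The expected loss is minimized at $\ts$ and has second derivative at least $2/5$ on $\Theta$, so $\E R_T=o(T)$. Part (a) also covers least squares over a ball with arbitrary bounded data.

\subsection{Deadline Phenomenon}

The constraint at a single round is too weak to explain part (b).

\begin{prop}\label{prop:deadline}
Let $\eps_k=1/(k\log(k+1))$ and $\delta_k=0$, so that $\Gamma<\infty$. In the model of Theorem \ref{thm:threshold}(b), for each $n$ there is an $(\eps,0)$-forgetting learner whose mean squared error in round $n+1$ is $O((\log\log n)^{-2})$, uniformly in $\ts\in[0,1]$.
\end{prop}

\begin{proof}
Start from a Laplace variable of scale $2$, add $\eps_{n-i+1}\operatorname{sign}(y_i)$ in each round $i\le n$, and erase the state at the end of round $n+1$. After round $t\le n$, record $i$ has leakage $\eps_{n-i+1}\le\eps_{t-i+1}$. Dividing $M_n$ by $\sum_{k\le n}\eps_k\asymp\log\log n$ gives an unbiased estimate of $\E\operatorname{sign}(y_1)$. Its variance is at most $(8+\sum_k\eps_k^2)/(\sum_{k\le n}\eps_k)^2$. Finally, $\ts\mapsto\E\operatorname{sign}(y_1)$ has a Lipschitz inverse on $[0,1]$.
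\end{proof}

A learner cannot prepare for all deadlines at once, because information that it has discarded cannot be recovered. The next lemma quantifies this.

\begin{lem}[Hardy inequality for a forgetting state]\label{lem:hardy}
Let $P_1,\dots,P_T$ be orthogonal projections with decreasing ranges in a Hilbert space. For any vectors $U_1,\dots,U_T$,
\[
\sum_{t=1}^T\Bigl\|P_t\sum_{i\le t}U_i\Bigr\|^2\le4\sum_{1\le i\le t\le T}\bigl(2(t-i)+1\bigr)\norm{P_tU_i}^2 .
\]
\end{lem}

\begin{proof}
Let $v_k\ge0$ be finitely supported, with tails $A_n=\sum_{k\ge n}v_k$. Then
\[
\sum_nA_n^2=\sum_n n(A_n^2-A_{n+1}^2)\le2\sum_n nv_nA_n .
\]
Cauchy--Schwarz gives $\sum_nA_n^2\le4\sum_kk^2v_k^2$, the dual form of Hardy's inequality \cite{HLP}.

Put $P_{T+1}=0$ and $\Delta_u=P_u-P_{u+1}$. These projections are mutually orthogonal, and $P_t=\sum_{u\ge t}\Delta_u$. For each $u$, apply the scalar inequality to $v_k=\norm{\Delta_uU_{u-k+1}}$, $k\le u$. The left side of the lemma equals
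\[
\sum_u\sum_{t\le u}\Bigl\|\sum_{i\le t}\Delta_uU_i\Bigr\|^2\le4\sum_u\sum_{i\le u}(u-i+1)^2\norm{\Delta_uU_i}^2 .
\]
Substitute $(u-i+1)^2=\sum_{t=i}^u(2(t-i)+1)$ and sum over $u\ge t$ first.
\end{proof}

To use the lemma, fix the parameter and let $P_t$ be conditional expectation given
\[
\mathcal G_t=\sigma\bigl(M_t,\ (z_u,\xi_u)_{t<u\le T}\bigr).
\]
These $\sigma$-fields decrease because $M_{t+1}$ is $\mathcal G_t$-measurable. Let $S_i$ be the score of $z_i$. For $i\le t$, the future records and seeds are independent of $(S_i,M_t)$, so $P_tS_i=\E[S_i\mid M_t]$. Define
\begin{equation}\label{eq:score}
V_t=P_t\sum_{i\le t}S_i,\qquad \mathcal I_t=\E\norm{V_t}^2,\qquad V_0=0 .
\end{equation}
Then $V_t$ is the score of the state and $\mathcal I_t$ is the trace of its Fisher information. The lemma bounds the \emph{time average} of $\mathcal I_t$ by the leakages of single records, each weighted by its age.

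Conditional scores are a standard tool under privacy and memory constraints \cite{BCO,CWZ,WWD}. The orthogonal decomposition in the proof is of the kind used in martingale and coboundary theorems for stationary sequences \cite{Gordin,BD}. Here the learner need not be stationary.

\section{Shift Descent}

We now find the regret of linear regression under any R\'enyi curve $\rho$. Define
\[
N(t)=\sum_{k=1}^t\min\Bigl\{1,\frac{k\rho_k}{d}\Bigr\},\qquad \Phi(T)=\sum_{t=1}^T\frac{d}{d+N(t)} .
\]
We call $N(t)$ the \emph{effective memory}. Under FIFD it equals $\min\{t,s\}$.

\begin{asm}\label{asm}
For some $\kappa\ge1$ the contexts satisfy $\Sigma:=\E x_tx_t^\top\succeq I$, $\norm{x_t}^2\le\kappa d$, and $\E\ip{x_t}{v}^4\le\kappa^2\norm v^4$ for all $v$. The noise is independent of the context, symmetric, and has variance at most $\sigma^2$. The parameter lies in $\Theta=\{\theta:\norm\theta\le B\}$.
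\end{asm}

The assumption implies $\Sigma\preceq\kappa I$. Uniform contexts on the sphere of radius $\sqrt d$ satisfy it with $\kappa=2$. The learner knows $\kappa,\sigma,B$, but it does not know $\Sigma$ or $T$.

\subsection{Shift-Descent Algorithm}

Put $\omega=\max\{\sigma,B\}$, $\tau=8\kappa\omega$ and $G^2=\kappa d\tau^2$. We use the clipped gradient
\[
g(\theta;z)=x\cdot\operatorname{clip}_{[-\tau,\tau]}(\ip x\theta-y).
\]
Contexts are first projected onto the ball of radius $\sqrt{\kappa d}$, so $\norm g\le G$ on every stream.

A \emph{register} is a pair $(\theta,p)$, where the counter $p\ge1$ tracks precision. A \emph{step} of size $b$ and budget $q$ starts an accumulator at $\mathcal N(0,(2G^2/q)I)$ and adds $g(\theta;z_t)$ for $b$ consecutive rounds. With $\hat g$ the total divided by $b$, it then sets
\[
w=w(b,q):=\min\{b,\,b^2q/d\},\qquad \eta=\frac{w}{2\kappa^2(p+w)},\qquad(\theta,p)\leftarrow\bigl(\Pi(\theta-\eta\hat g),\ p(1+\eta/2)\bigr)
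\]
and erases the accumulator. A step with $q=0$ does nothing. Counters and step sizes do not depend on the data.

Let $m=\lceil32\kappa^2\rceil$ and $b_j=m2^j$. Level $j\ge0$ divides time into consecutive \emph{blocks} of length $b_j$. A block consists of $j+1$ \emph{phases} of $m$ steps each. The first phase uses size $1$, and the remaining $j$ phases use sizes $1,2,\dots,2^{j-1}$. With $\bar\rho_j=\min\{d,\rho_{4b_j}\}$, the budget of level $j$ in round $t$ is
\begin{equation}\label{eq:budget}
q_j(t)=\begin{cases}0,&t\le2b_j,\\ \bar\rho_j/3,&2b_j<t\le6b_j,\\ (\bar\rho_j-\bar\rho_{j+1})/3,&t>6b_j.\end{cases}
\end{equation}
This budget is constant on each block.

\begin{alg}[\texttt{Shift-Descent}]
Each level $j\ge0$ has a register $(\theta^{(j)},p^{(j)})$, initially $(0,1)$. In round $t$:
\begin{enumerate}
\item Predict $\hat y_t=\ip{x_t}{\theta^{(0)}}$ and observe $y_t$.
\item Feed $z_t$ to the current step of every level, complete the steps that end now, and delete $z_t$.
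\item For $j=0,1,2,\dots$ in this order, if $2b_j$ divides $t$, overwrite register $j$ with register $j+1$.
\end{enumerate}
\end{alg}

Only $O(\log t)$ levels are active by round $t$, so a round takes $O(d\log t)$ time and space. The order in step 3 makes the predicting register inherit one or two blocks from each level, much like the buckets of an exponential histogram \cite{DGIM}. Its value is the result of one pass of noisy gradient descent, with older records processed at higher levels.

\subsection{Forgetting Guarantee and Estimation Error for Shift-Descent}

\begin{lem}\label{lem:shiftforget}
\texttt{Shift-Descent} is $\rho$-forgetting.
\end{lem}

\begin{lem}\label{lem:shifterror}
Under Assumption \ref{asm}, the vector $\theta^{(0)}$ used for prediction in round $t$ satisfies
\[
\E\norm{\theta^{(0)}-\ts}^2\le C\kappa^5\omega^2\frac{d}{d+N(t)},
\]
where $C$ is an absolute constant.
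\end{lem}

Both proofs trace the overwrites backwards in time. They are given in Appendix \ref{app:shift}.

\subsection{Shift-Descent Regret and Its Optimality}

\begin{thm}[Minimax regret for every curve]\label{thm:rate}
The following hold for every curve $\rho$ and all $d,T\ge1$.
\begin{enumerate}
\item[(a)] Under Assumption \ref{asm}, \texttt{Shift-Descent} has $\E R_T\le C\kappa^6\max\{\sigma,B\}^2\,\Phi(T)$.
\item[(b)] Fix any context distribution with finite $\Sigma\succeq I$, and let the noise be $\mathcal N(0,\sigma^2)$, independent of the context. Every $\rho$-forgetting learner has
\[
\sup_{\norm{\ts}\le B}\E R_T\ge10^{-3}\min\{\sigma,B\}^2\,\Phi(T).
\]
\end{enumerate}
Hence, for fixed $\kappa$ and $B\asymp\sigma$, the minimax regret is $\asymp\sigma^2\Phi(T)$, uniformly in $\rho$, $d$ and $T$.
\end{thm}

Part (a) follows from Lemma \ref{lem:shifterror} and $\Sigma\preceq\kappa I$. For part (b), Lemma \ref{lem:hardy} shows that the average of $\mathcal I_t$ over $n$ rounds is $O(d(d+N(n)))$. The van Trees inequality turns this into regret (Appendix \ref{app:lower}).

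\section{Examples of Forgetting Curves}

\noindent\textbf{Hard window.} Under FIFD with $s\le T$, we have $\Phi(T)\asymp d\log(1+s/d)+Td/(d+s)$. This is the classical cost of regression with at most $s$ samples.

\medskip\noindent\textbf{Forgetting at no cost.} If $\rho_k\ge d/k$ for all $k$, then $N(t)=t$ and $\Phi(T)\asymp d\log(1+T/d)$. This is the regret of a learner that keeps everything.

\medskip\noindent\textbf{Power laws.} Let $\rho_k=ck^{-\alpha}$, and let $T\to\infty$ with $c,d,\alpha$ fixed. The implied constants below depend only on $\alpha$, except in the last column.
\begin{center}
\begin{tabular}{lccccc}
\toprule
 & $0\le\alpha<1$ & $\alpha=1$ & $1<\alpha<2$ & $\alpha=2$ & $\alpha>2$\\
\midrule
$\Phi(T)\asymp$ & $d\log T$ & $(d+d^2/c)\log T$ & $d^2T^{\alpha-1}/c$ & $d^2T/(c\log T)$ & $T$\\
\bottomrule
\end{tabular}
\end{center}
Allowing an unrestricted window of fixed length before the decay begins changes none of these orders. Exponential forgetting always gives linear regret.

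\medskip\noindent\textbf{The critical curve.} At $\alpha=2$, the constant $4$ in Lemma \ref{lem:hardy} is attained by a learner.

\begin{thm}[Exact constant]\label{thm:constant}
Let $x_t\equiv1$, let $y_t\in\{-1,1\}$ have mean $\ts\in[-\frac12,\frac12]$, and let $\rho_k=c/k^2$ with $c>0$ fixed. As $T\to\infty$, the infimum over $\rho$-forgetting learners satisfies
\[
\inf\ \sup_{\ts}\ \E R_T=(1+o(1))\frac{T}{4c\log T}.
\]
\end{thm}

The optimal learner keeps one noisy sum for each future erasure date, in parallel with the projections $\Delta_u$ in Lemma \ref{lem:hardy}. The proof is in Appendix \ref{app:constant}.

\section{Discussion and Conclusion}

A learner can forget each record asymptotically and still learn, and the series \eqref{eq:Gamma} marks the exact speed limit. For linear regression, the effective memory $N(t)$ takes the place of the memory limit $s$ of the online forgetting process.

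Our guarantees concern one record at a time and streams that do not react to the learner. The matching rates are proved for R\'enyi curves and well-conditioned stochastic regression. For $(\eps,\delta)$ curves and adversarial losses we have determined learnability, but we do not claim that the rate in Theorem \ref{thm:threshold}(a) is optimal. Finding the optimal rates there remains open.

\clearpage
\appendix
\begin{center}\Large Supplement to ``How Fast Can an Online Learner Forget?''\end{center}

We use three standard facts \cite{DR,BS}.
\begin{itemize}
\item Adding independent Laplace coordinates of scale $L/q$ to a statistic of $\ell_1$-sensitivity $L$ gives $(q,0)$-indistinguishability.
\item Adding $\mathcal N(0,(L^2/(2q))I)$ to a statistic of $\ell_2$-sensitivity $L$ gives $D_\alpha\le\alpha q$ for all $\alpha>1$.
\item The parameters $\eps$, $\delta$ and $\rho$ add under adaptive composition and do not increase under post-processing.
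\end{itemize}

\section{Tree-Descent Forgetting and Regret}\label{app:tree}

\begin{proof}[Proof of Lemma \ref{lem:treeforget}]
Consider the content of a level-$j$ accumulator at any one time, and change one of its inputs. In the noise case the $\ell_1$-sensitivity is at most $2\sqrt d\,G$, so the content is $(q_j,0)$-indistinguishable. In the sampling case the changed input is selected with probability $a_j2^{-j}=q_j$. The content, including the selected position, is therefore $(0,q_j)$-indistinguishable.

After round $t$, only the nested calls whose intervals contain $t+1$ are alive. The state is a function of the contents of their accumulators, finished or not. The point at which level $j$ takes gradients is a function of the accumulators at higher levels. The state is thus a post-processing of an adaptive composition, ordered from the top level down.

A record of age $k$ lies in the live interval of length $2^{j+1}$ only if $2^{j+1}>k$. The relevant parameters sum to at most $\sum_{j:2^{j+1}>k}q_j\le r_k$. This proves the forgetting guarantee.

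Let $\nu=2$ in the noise case and $\nu=1$ in the sampling case. We claim that $\sum_j(2^jr_{2^j})^\nu=\infty$. Otherwise $r_{2^j}<2^{-j}$ for all large $j$, so $r_{2^j}$ equals $\eps_{2^j}$ or $\delta_{2^j}$, respectively. By monotonicity, a tail of $\sum_kk\eps_k^2$ or of $\sum_k\delta_k$ would then converge, a contradiction.

Since $r_k\to0$, we have $2^jr_{2^{j+1}}=\sum_{l\ge0}2^{-l}a_{j+l}$. By Minkowski's inequality, this sequence has $\ell_\nu$ norm at most twice that of $(a_j)$. Hence $\sum_ja_j^\nu=\infty$, and $W_j\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}(a)]
Fix an epoch $J$, and write $\ell_t=\ell(\cdot\,;z_t)$. We show by induction on $j\le J$ that a call $\textsc{Play}(I,\theta)$ with $|I|=2^j$ satisfies, for all $\theta,u\in\Theta$,
\begin{equation}\label{eq:tree}
\frac1{|I|}\,\E\sum_{t\in I}[\ell_t(\theta_t)-\ell_t(u)]\le c_j\norm{\theta-u}^2+e_j,\qquad e_j:=\frac{2G^2W_j}{\gamma}.
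\end{equation}
For $j=0$, the left side is at most $G\norm{\theta-u}\le c_0\norm{\theta-u}^2+G^2/(4c_0)$, and $G^2/(4c_0)=4G^2/\gamma\le e_0$.

Let $|I|=2^{j+1}$. If $w_j=0$, both halves start at $\theta$ and the claim is immediate. Otherwise put $\bar g=2^{-j}\sum_{t\in I_1}g(\theta;z_t)$, and note that $\beta_j\in(0,1]$.

On $I_1$, apply \eqref{eq:tree} with the comparator $u'=(1-\beta_j)u+\beta_j\theta$. Convexity gives $\ell_t(u')-\ell_t(u)\le\beta_j\ip{g(\theta;z_t)}{\theta-u}$. The expected average regret on $I_1$ against $u$ is therefore at most
\[
c_j(1-\beta_j)^2\norm{\theta-u}^2+e_j+\beta_j\ip{\bar g}{\theta-u}.
\]
On $I_2$, apply \eqref{eq:tree} conditionally on $\hat g$. Since projection is nonexpansive, the expected average regret there is at most
\[
c_j\bigl(\norm{\theta-u}^2-2\eta_j\ip{\bar g}{\theta-u}+\eta_j^2G^2/w_j\bigr)+e_j .
\]
Average the two bounds. The inner products cancel because $2c_j\eta_j=\beta_j$. The remaining terms satisfy
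\[
c_j\frac{1+(1-\beta_j)^2}{2}\le c_j\Bigl(1-\frac{2w_j}{W_{j+1}}\Bigr)\le c_j\frac{W_j^2}{W_{j+1}^2}=c_{j+1},
\qquad
\frac{c_j\eta_j^2G^2}{2w_j}=\frac{\beta_j^2G^2}{8c_jw_j}\le\frac{2G^2w_j}{\gamma}=e_{j+1}-e_j .
\]
This proves \eqref{eq:tree}.

Taking $j=J$ bounds the regret of epoch $J$ by $3GD\,2^J/\sqrt{W_J}$. The same bound holds for any prefix of the epoch, as we see by replacing the remaining losses with zero. Since $W_{J+1}\le\frac98W_J$, the sum over $J\le\lfloor\log_2T\rfloor$ is dominated by a geometric series of ratio $\sqrt{9/32}$. Finally, $3/(1-\sqrt{9/32})<7$.
\end{proof}

\section{Linear Regret When the Series Converges}\label{app:converse}

\begin{proof}[Proof of Theorem \ref{thm:threshold}(b)]
Choose $K\ge1$ with $k\eps_k^2+\delta_k<1$ for all $k\ge K$, and put $k_j=2^jK$. By monotonicity and $\Gamma<\infty$, both
\[
A=K^2+4\sum_{j\ge0}k_{j+1}^2\eps_{k_j}^2,\qquad A'=4\sum_{j\ge0}k_{j+1}\delta_{k_j}
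\]
are finite. Let $\Lambda=2\sqrt A+A'$. Fix $T$ and a parameter $\theta$, so that $S_i=y_i-\theta$. We use $P_t$ and $V_t$ from \eqref{eq:score}, and set $P_u=0$ for $u>T$.

\medskip\noindent\textbf{Step 1: one record at one age.} Suppose that $z_i$ has age $k\ge K$ after round $u\le T$. We claim that
\begin{equation}\label{eq:split}
P_uS_i=g+h,\qquad |g|\le2\eps_k,\qquad \E|h|\le2\delta_k .
\end{equation}
Let $S_i^\pm$ be the positive and negative parts of $S_i$. Put $\lambda=\E S_i^\pm\le1/2$ and $f_\pm=\E[S_i^\pm\mid M_u]/\lambda$. Let $Q$ be the law of $M_u$.

The measure $Q_\pm=f_\pm Q$ is the law of $M_u$ when the distribution of $z_i$ alone is reweighted by $S_i^\pm/\lambda$. Averaging Definition \ref{def:forget} over the records gives
\[
Q_\pm(E)\le e^{\eps_k}Q(E)+\delta_k,\qquad Q(E)\le e^{\eps_k}Q_\pm(E)+\delta_k .
\]
Take $E=\{f_\pm>e^{\eps_k}\}$ in the first inequality and $E=\{f_\pm<e^{-\eps_k}\}$ in the second. It follows that clipping $f_\pm$ to $[e^{-\eps_k},e^{\eps_k}]$ changes it by at most $2\delta_k$ in $L^1$.

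Now $P_uS_i=\lambda(f_+-f_-)$. Let $g$ be the same expression with the clipped functions. Then $|g|\le\sinh\eps_k\le2\eps_k$ and $\E|h|\le4\lambda\delta_k$. This proves \eqref{eq:split}.

\medskip\noindent\textbf{Step 2: one record at all ages.} Fix $i$ and put $u_j=i+k_j-1$. Write $P_{u_j}S_i=g_j+h_j$ as in \eqref{eq:split}, with $g_j=h_j=0$ if $u_j>T$. By telescoping, $S_i=U_i+H_i$, where
\[
U_i=(I-P_{u_0})S_i+\sum_j(P_{u_j}-P_{u_{j+1}})g_j,\qquad H_i=\sum_j(P_{u_j}-P_{u_{j+1}})h_j .
\]
The terms of $U_i$ are orthogonal. The projection $P_{i+k-1}$ annihilates $(I-P_{u_0})S_i$ when $k\ge K$. It annihilates the $j$th term of each sum when $k\ge k_{j+1}$. Conditional expectation is a contraction in $L^2$ and in $L^1$, so
\[
\E(P_{i+k-1}U_i)^2\le\mathbf 1\{k<K\}+4\sum_{j:k_{j+1}>k}\eps_{k_j}^2,\qquad
\E|P_{i+k-1}H_i|\le4\sum_{j:k_{j+1}>k}\delta_{k_j}.
\]
Summing over $k$ gives $\sum_k(2k-1)\E(P_{i+k-1}U_i)^2\le A$ and $\sum_k\E|P_{i+k-1}H_i|\le A'$. Apply Cauchy--Schwarz and Lemma \ref{lem:hardy} to the $U_i$, and the triangle inequality to the $H_i$. For every $\theta$ we obtain
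\begin{equation}\label{eq:L1}
\sum_{t\le T}\E_\theta|V_t|\le\sqrt{T\cdot4TA}+TA'=\Lambda T .
\end{equation}

\medskip\noindent\textbf{Step 3: testing.} Let $\mu=1/(2\Lambda)$ and $\phi_t(\theta)=\Pr_\theta(\hat y_t>\mu/2)$. The event in question is determined by $M_{t-1}$. Differentiating the Gaussian likelihood gives
\[
\phi_t'(\theta)=\E_\theta\Bigl[\mathbf 1\{\hat y_t>\mu/2\}\sum_{i<t}S_i\Bigr]=\E_\theta\bigl[\mathbf 1\{\hat y_t>\mu/2\}V_{t-1}\bigr].
\]
By \eqref{eq:L1}, $\sum_{t\le T}(\phi_t(\mu)-\phi_t(0))\le\mu\Lambda T=T/2$. Therefore
\[
\E_0R_T+\E_\mu R_T\ge\frac{\mu^2}{4}\sum_{t\le T}\bigl(\phi_t(0)+1-\phi_t(\mu)\bigr)\ge\frac{\mu^2T}{8}.\qedhere
\]
\end{proof}

\section{Shift-Descent Forgetting and Estimation Error}\label{app:shift}

Fix $t\ge0$. Let $u_1$ be the largest multiple of $b_1$ that is at most $t$. Let $u_{j+1}$ be the largest multiple of $b_{j+1}$ strictly below $u_j$, or $0$ if $u_j=0$. Whenever $u_{j+1}>0$, register $j$ is overwritten in round $u_{j+1}$. It receives the value that register $j+1$ holds before any overwrite of its own in that round. Moreover,
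\begin{equation}\label{eq:life}
t-u_{j+1}\le\sum_{l=0}^j2b_l<4b_j\qquad(j\ge0).
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:shiftforget}]
Consider a modified run in which level $j$ skips all its steps in rounds up to $u_{j+1}$. All other steps use the same noise and step sizes as in the original run.

We claim that $\theta^{(j)}$ is the same in both runs from the end of round $u_{j+1}$ through round $t$. This is clear for levels with $2b_j>t$, which are never touched. Proceed downwards in $j$. If $u_{j+1}>0$, the overwrite in that round discards the earlier history of level $j$. If $u_{j+1}=0$, level $j$ skips nothing. In both cases, every overwrite of level $j$ from round $u_{j+1}$ on occurs strictly after round $u_{j+2}$. By induction it copies the same value in both runs. This proves the claim. The open accumulators then agree as well, so both runs have the same state $M_t$.

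In the modified run, list the final value of every accumulator, reading an unfinished one at time $t$. Order the list by decreasing level, and by time within a level. The state $M_t$ is a function of this list. The point at which each accumulator takes gradients is a function of earlier entries.

Let $z_i$ have age $k$. At level $j$ it enters at most one accumulator, which is a Gaussian mechanism with sensitivity $2G$ and parameter $q_j(i)$. It enters none unless $i>u_{j+1}$, which by \eqref{eq:life} requires $4b_j>k$. Let $j_0$ be the least $j$ with $4b_j>k$. At most two levels satisfy $2b_j<i\le6b_j$. By \eqref{eq:budget} and composition, the total parameter is at most
\[
\sum_{j\ge j_0}q_j(i)\le\frac23\bar\rho_{j_0}+\frac13\sum_{j\ge j_0}(\bar\rho_j-\bar\rho_{j+1})\le\bar\rho_{j_0}\le\rho_k .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:shifterror}]
\textbf{Step 1: the mean gradient.} For $\theta\in\Theta$, put $v=\theta-\ts$ and $X=\ip xv$. Let $\psi(r)=\E\operatorname{clip}_{[-\tau,\tau]}(r-\zeta)$, so that $\bar g:=\E g(\theta;z)=\E[x\psi(X)]$.

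The function $\psi$ is odd, nondecreasing and $1$-Lipschitz. By Chebyshev's inequality, $\psi'(r)=\Pr(|r-\zeta|<\tau)\ge3/4$ for almost every $|r|\le\tau/2$. Since $\norm v\le2B$,
\[
\E[X^2\mathbf 1\{|X|>\tau/2\}]\le4\kappa^2\norm v^4/\tau^2\le\norm v^2/4 .
\]
Together with $I\preceq\Sigma\preceq\kappa I$, this gives
\[
\ip{\bar g}{v}=\E[X\psi(X)]\ge\tfrac34\cdot\tfrac34\norm v^2\ge\tfrac12\norm v^2,\qquad\norm{\bar g}\le\kappa\norm v .
\]

\medskip\noindent\textbf{Step 2: an invariant.} Let $H=3G^2/\kappa^2=192\kappa d\omega^2$. We claim that every register satisfies $\E\norm{\theta-\ts}^2\le H/p$ at all times. This holds initially and is preserved by copying.

The records used in a step are independent of the register's value at the start of that step. Given this value, $\hat g$ has mean $\bar g$ and total variance at most $G^2/b+2dG^2/(qb^2)\le3G^2/w$. The mean squared error after the step is therefore at most
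\[
(1-\eta+\eta^2\kappa^2)\frac Hp+\frac{3\eta^2G^2}{w}
=\frac Hp\Bigl(1-\eta+\eta^2\kappa^2\frac{p+w}{w}\Bigr)
=\frac Hp\Bigl(1-\frac\eta2\Bigr)\le\frac{H}{p(1+\eta/2)} .
\]

\medskip\noindent\textbf{Step 3: the gain from one block.} A step raises $p$ by $pw/(4\kappa^2(p+w))\ge\min\{p,w\}/(8\kappa^2)$. If a phase of weight $w$ starts with $p\ge w/4$, it raises $p$ by at least $mw/(32\kappa^2)\ge w$.

The first phase of a block starts with $p\ge1\ge w$. The weight grows by a factor of at most $4$ from one phase to the next. By induction, every phase starts with $p\ge w/4$. Counting only the last phase, a level-$j$ block with budget $q$ raises $p$ by at least $w(2^j,q)/4$.

\medskip\noindent\textbf{Step 4: the total gain.} Let $p$ be the counter of register $0$ after round $t$. We show that
\begin{equation}\label{eq:Np}
N(t+1)\le768m^2p .
\end{equation}
If $u_1=0$, then $t<2m$ and this is immediate. Otherwise let $J$ be the last index with $u_J>0$. Then $u_J\in\{b_J,2b_J\}$, and $t+1\le4b_J$ by \eqref{eq:life}.

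For $1\le j<J$, register $j$ receives register $j+1$ in round $u_{j+1}$. It then completes at least one block, and is copied to register $j-1$ in round $u_j$ before being overwritten again. Define
\[
\lambda_j=\bar\rho_j-\bar\rho_{j+1}\quad(j<J-1),\qquad \lambda_{J-1}=\bar\rho_{J-1}.
\]
The first of these blocks has budget at least $\lambda_j/3$. Indeed, it starts after round $u_{j+1}\ge2b_j$, and for $j=J-1$ it ends by round $5b_j$. Step 3 gives
\[
p\ge1+\frac1{12}\sum_{j=1}^{J-1}w(2^j,\lambda_j).
\]
We have $\bar\rho_j=\sum_{l=j}^{J-1}\lambda_l$, and $w$ is subadditive in its second argument. Hence
\[
w(2^j,\bar\rho_j)\le\sum_{l=j}^{J-1}w(2^j,\lambda_l)\le\sum_{l=j}^{J-1}2^{j-l}w(2^l,\lambda_l).
\]
Summing over $j$ yields $p\ge1+\frac1{24}\sum_{j=1}^{J-1}w(2^j,\bar\rho_j)$.

Ages up to $4b_1$ contribute at most $8m$ to $N(4b_J)$. For $1\le j<J$, the ages in $(4b_j,8b_j]$ contribute at most $4b_j\min\{1,8b_j\bar\rho_j/d\}\le32m^2w(2^j,\bar\rho_j)$. This proves \eqref{eq:Np}.

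The mean squared error in round $t+1$ is at most $\min\{4B^2,H/p\}$. The lemma follows from \eqref{eq:Np} and $m\le33\kappa^2$.
\end{proof}

\section{Regret Lower Bound for Linear Regression}\label{app:lower}

\begin{proof}[Proof of Theorem \ref{thm:rate}(b)]
Use the parameter $\vartheta=\Sigma^{1/2}\ts/\sigma$. Its score $S_i=\Sigma^{-1/2}x_i\zeta_i/\sigma$ has mean zero and covariance $I$.

\medskip\noindent\textbf{Step 1: one record.} Suppose that $z_i$ has age $k$ after round $t$, with $\rho_k\le1$. Let $Q_z$ be the law of $M_t$ given $z_i=z$, and let $Q$ be its unconditional law. The bound on $D_2$ and the joint convexity of $\chi^2$ give $\chi^2(Q_z\|Q)\le e^{2\rho_k}-1\le7\rho_k$.

With $f_z=dQ_z/dQ$, we have $\E[S_i\mid M_t]=\E_z[S(z)(f_z(M_t)-1)]$, where $z$ is an independent record. The coordinates of $S$ are orthonormal, so Bessel's inequality gives
\begin{equation}\label{eq:one}
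\E\norm{\E[S_i\mid M_t]}^2\le\E_z\,\chi^2(Q_z\|Q)\le7\rho_k .
\end{equation}

\medskip\noindent\textbf{Step 2: average information.} Fix $n$. Let $K_0$ be the largest $k\le n$ with $k\rho_k\ge d$, or $0$ if there is none. For $k\le K_0$ we have $k\rho_k/d\ge k/K_0$, so $N(n)\ge K_0/2$. Put $K=\max\{K_0,d\}\le d+2N(n)$. For $K<k\le n$ we have $k\rho_k<d$, and hence $\rho_k<1$.

Split $V_t$ into the contribution of ages at most $K$ and the rest. The first part has second moment at most $dK$, because the scores are independent and centered. For the second part, apply Lemma \ref{lem:hardy} with horizon $n$, taking $U_i=S_{i-K}$ for $i>K$ and $U_i=0$ otherwise. By \eqref{eq:one}, its second moments sum over $t\le n$ to at most
\[
4n\sum_{K<k\le n}2k\cdot7\rho_k\le56\,nd\,N(n).
\]
For every $\vartheta$, therefore,
\begin{equation}\label{eq:info}
\sum_{t\le n}\mathcal I_t\le2ndK+112\,nd\,N(n)\le116\,nd\,(d+N(n)).
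\end{equation}

\medskip\noindent\textbf{Step 3: from information to risk.} We use the van Trees argument \cite{GL}. Give $\vartheta$ the prior density $\varpi(\vartheta)=\prod_{l=1}^da^{-1}\cos^2(\pi\vartheta_l/(2a))$ on $[-a,a]^d$, with $a=B/(\sigma\sqrt d)$. Then $\norm{\ts}\le B$ and $\E\norm{\nabla\log\varpi}^2=\pi^2d/a^2$.

We may assume that the Bayes risk in round $t$ is finite. Let $\hat\vartheta$ be the projection onto the cube of $\sigma^{-1}\E[\Sigma^{-1/2}x_t\hat y_t\mid M_{t-1}]$. The context $x_t$ is independent of $(\vartheta,M_{t-1})$, so Bessel's inequality gives
\[
\E(\hat y_t-\ip{x_t}{\ts})^2\ge\sigma^2\,\E\norm{\hat\vartheta-\vartheta}^2 .
\]
Integration by parts in $\vartheta$ gives $\E\ip{\hat\vartheta-\vartheta}{\nabla\log\varpi+\sum_{i<t}S_i}=d$. Conditioning on $(\vartheta,M_{t-1})$ replaces the sum of scores by $V_{t-1}$, which is centered given $\vartheta$. By Cauchy--Schwarz,
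\begin{equation}\label{eq:vt}
\E\norm{\hat\vartheta-\vartheta}^2\ge\frac{d^2}{\pi^2d/a^2+\E\,\mathcal I_{t-1}} .
\end{equation}

By \eqref{eq:info}, the average of $\E\,\mathcal I_{t-1}$ over $n/2<t\le n$ is at most $232d(d+N(n))$. By Jensen's inequality, the average Bayes risk over these rounds is at least
\[
\frac{\sigma^2d^2}{\pi^2d^2\sigma^2/B^2+232d(d+N(n))}\ge\frac{\min\{\sigma,B\}^2}{242}\cdot\frac{d}{d+N(n)} .
\]
The terms of $N$ with indices $2k-1$ and $2k$ are each at most twice the term with index $k$. Thus $N(n)\le4N(t)$ for $t>n/2$. Sum over $n=T,\lfloor T/2\rfloor,\lfloor T/4\rfloor,\dots,1$, and use $4\cdot242<1000$.
\end{proof}

\section{Exact Constant on the Critical Curve}\label{app:constant}

\begin{proof}[Proof of Theorem \ref{thm:constant}]
Implied constants in this proof depend only on $c$.

\medskip\noindent\textbf{Lower bound.} The score is $S_i=y_i/(1+\ts y_i)$. Suppose that $z_i$ has age $k$ after round $t$. Let $f_\pm$ be the densities of $M_t$ given $y_i=\pm1$, with respect to a common measure. Let $f=\frac{1+\ts}2f_++\frac{1-\ts}2f_-$. Then $\E[S_i\mid M_t]=(f_+-f_-)/(2f)$. Convexity of the reciprocal and the bound on $D_2$ give
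\[
\E\bigl(\E[S_i\mid M_t]\bigr)^2=\frac14\int\frac{(f_+-f_-)^2}{f}\le\frac{e^{2\rho_k}-1}{4}.
\]
By Lemma \ref{lem:hardy},
\[
\frac1T\sum_{t\le T}\mathcal I_t\le\sum_{k\le T}(2k-1)\bigl(e^{2c/k^2}-1\bigr)=4c\log T+O(1).
\]
The derivation of \eqref{eq:vt} applies with $\vartheta=\ts$, $d=1$ and $a=1/2$. Jensen's inequality then bounds the Bayes regret below by $T/(4c\log T+O(1))$.

\medskip\noindent\textbf{Upper bound.} Put $h_k=\sqrt{(\rho_k-\rho_{k+1})/2}=\sqrt c\,k^{-3/2}+O(k^{-5/2})$. The learner keeps cells $u=1,\dots,2T$, initialized with independent $\mathcal N(0,1)$ variables. In round $t$ it erases the cells $u<t$, and adds $h_{u-t+1}y_t$ to each cell $u\ge t$.

Changing the record of age $k$ shifts the surviving cells by a vector of squared norm at most $4\sum_{l\ge k}h_l^2=2\rho_k$. The learner is therefore $\rho$-forgetting.

After round $t\le T$, let $C_n$ be the content of cell $t+n-1$, for $1\le n\le t$. Its mean is $\ts F_n$, where
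\[
F_n=\sum_{l=n}^{n+t-1}h_l=2\sqrt c\,n^{-1/2}+O(n^{-3/2}+t^{-1/2}).
\]
Consequently $Z_t:=\sum_{n\le t}F_n^2=4c\log t+O(1)$.

Predict $\hat y_1=0$ and $\hat y_{t+1}=Z_t^{-1}\sum_{n\le t}F_nC_n$. For $t\ge1$ this is unbiased, and the Gaussian initializations contribute variance $1/Z_t$. The record of age $k$ has coefficient $Z_t^{-1}\sum_{n\le t}F_nh_{n+k-1}$, and
\[
\sum_{n\le t}F_nh_{n+k-1}=O\Bigl(\sum_{n\ge1}n^{-1/2}(n+k)^{-3/2}\Bigr)=O(1/k).
\]
The records thus contribute variance $O(Z_t^{-2})$. The risk in round $t+1$ is at most $(1+o(1))/(4c\log t)$ as $t\to\infty$, uniformly in $\ts$ and $T$. Summing over the rounds completes the proof.
\end{proof}

\end{document}
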